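\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathbf I}
\newcommand{\Sb}{\overline\Sigma}
\newcommand{\Os}{\mathcal O_*}
\newcommand{\cA}{\mathcal A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\Large\bf The Minimax Rate for Testing Homogeneity of Covariance Matrices under Manifold Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Inference in repeated measures designs with many small groups often assumes that all groups share one, otherwise arbitrary, covariance matrix. Box's $M$-test of this assumption is undefined once the dimension $d$ reaches the smallest group size. We determine how well the assumption can be tested for any dimension, any number $a$ of normal groups and any comparable group sizes $n_i\ge3$. Heterogeneity is measured by the population version of Box's statistic. The covariance matrices lie within a constant factor of each other and are otherwise unrestricted. With $m=\sum_i(n_i-1)$ and $w=a^{1/4}m^{1/2}$, the smallest detectable heterogeneity has the exact order $\sqrt a\,d/(m-d)$ for $d\le m-w$, the order $w$ for $|d-m|\le w$, and the order $d-m$ for $d\ge m+w$. The result is non-asymptotic and has no logarithmic gap, and the lower bound covers all tests. The rate is attained by a leave-four-out statistic whose null distribution is free of unknown parameters in finite samples. For $d$ near $m$ this test deliberately discards measurements. At $d=m$ it detects heterogeneity of order $o(d)$, although every affine invariant test is trivial.
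\end{abstract}

\noindent{\bf Keywords:} Box's $M$-test, equal covariance matrices, high dimensions, many groups, minimax testing, repeated measures.

\section{Motivation and Introduction}

A split-plot design consists of $a$ independent groups, with $n_i$ subjects in group $i$ and $d$ measurements on each subject. Any of these numbers can be large while the others stay small. \citet{sattler} studies quadratic forms for hypotheses about the means in five asymptotic frameworks, two of which have bounded group sizes. The price for this range is the assumption $\Sigma_1=\dots=\Sigma_a$, where nothing is assumed about the common matrix. That paper ends with the problem of checking the assumption, since the standard test does not cover its frameworks. This raises two questions. For which $(a,d,n_1,\dots,n_a)$ can homogeneity be checked at all, and which test does it best?

The existing procedures are of two main kinds. The first kind is affine invariant, so that the unknown common matrix drops out. Its main representative is the $M$-test of \citet{box}. High-dimensional null distributions for it were derived by \citet{jiang} for fixed $a$ and by \citet{dette} for $a\to\infty$, but the statistic exists only for $d<\min_i n_i$. For two groups, \citet{zhang} modified it to allow $d/(n_1+n_2)\to y<1$; see also \citet{koo}. These are results on the null distribution. \citet[Remark~2.6]{zhang} leave open the behaviour under alternatives when $d$ exceeds both sample sizes.

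The second kind estimates distances such as $\tr((\Sigma_i-\Sigma_{i'})^2)$. Examples are \citet{schott}, \citet{lichen} and, for many groups, \citet{mei}. These tests can be computed in every dimension. However, their power depends on the common matrix, and a few directions of large variance can mask substantial heterogeneity in all the others. For the one-sample hypothesis $\Sigma=\Id$, which has no such nuisance parameter, \citet{caima} showed that a test of this kind attains the minimax rate.

Here we find the minimax rate for the $a$-sample problem with an arbitrary common matrix, jointly in the number of groups, the group sizes and the dimension. The barrier turns out to be the pooled number $m=\sum_i(n_i-1)$ of degrees of freedom, however small the single groups are. Not knowing the common matrix costs a factor $m/(m-d)$, until $d$ enters a window of width $a^{1/4}m^{1/2}$ around $m$. We are not aware of a published minimax result that covers this transition, even for two groups.

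Section~2 describes the model and the alternatives. Section~3 contains the main theorem and the test, and Section~4 applies them to the five frameworks. Section~5 concludes. All proofs are in the appendix.

\section{Statistical Model and Hypotheses}

We observe independent vectors
\[
X_{i,j}\sim\mathcal N_d(\mu_i,\Sigma_i),\qquad j=1,\dots,n_i,\quad i=1,\dots,a,
\]
with unknown $\mu_i\in\R^d$ and $\Sigma_i>0$. Throughout, $a\ge2$, $d\ge2$ and $n_i\ge3$. We put $m_i=n_i-1$, $m=\sum_i m_i$ and $\Sb=\sum_i(m_i/m)\Sigma_i$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and inequalities between symmetric matrices refer to the Loewner order.

The null hypothesis is
\[
\mathcal H_0:\ \Sigma_1=\dots=\Sigma_a .
\]
If only certain contrasts of the repeated measures are to be analysed, one applies what follows to these contrasts. Deviations from $\mathcal H_0$ are measured by
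\[
D=\log\det\Sb-\sum_{i=1}^a\frac{m_i}m\log\det\Sigma_i\ \ge0 .
\]
Box's statistic is $mD$ evaluated at the empirical covariance matrices. The quantity $D$ vanishes exactly under $\mathcal H_0$, and it is unchanged if the same invertible linear map is applied to all observations.

For a fixed $K>1$ we consider the alternatives
\[
\mathcal H_1(\rho):\quad D\ge\rho,\qquad \Sigma_i\le K\Sigma_{i'}\ \text{ for all } i,i'.
\]
The second condition compares the groups with each other. It does not restrict the eigenvalues or eigenvectors of $\Sb$. Under it we have $D\le d\log K$, and the eigenvalues $\lambda_{il}$ of $\Sb^{-1/2}\Sigma_i\Sb^{-1/2}$ lie in $[1/K,K]$. Since $D=\sum_i(m_i/m)\sum_l(\lambda_{il}-1-\log\lambda_{il})$, it follows that
\begin{equation}\label{eq:frob}
D\asymp\sum_{i=1}^a\frac{m_i}m\big\|\Sb^{-1/2}\Sigma_i\Sb^{-1/2}-\Id\big\|_F^2 ,
\end{equation}
with constants depending only on $K$.

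Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The \emph{minimax separation} $\rho^*$ is the infimum of all $\rho>0$ for which some, possibly randomized, level-$\alpha$ test of $\mathcal H_0$ has power at least $1-\beta$ everywhere on $\mathcal H_1(\rho)$. As usual, an empty alternative meets this requirement, so $\rho^*\le d\log K$.

For part of the lower bound we use a weak form of balance. Given $\gamma\in(0,1)$, it reads
\begin{equation}\tag{B}\label{eq:B}
\text{at least $\max(2,\gamma a)$ of the groups satisfy } m_i\ge\gamma m/a .
\end{equation}
This holds in balanced designs, and more generally if $\min_im_i\ge\gamma\max_im_i$.

\section{Test statistic and its optimality}

Put $w=a^{1/4}m^{1/2}$. Since $m\ge2a\ge4$, we have $\max(2,a^{3/4})\le w\le\min(0.6\,m,\,m^{3/4})$. Define
\begin{equation}\label{eq:rate}
\varrho=\begin{cases}
\dfrac{\sqrt a\,d}{m-d},& d\le m-w,\\[2ex]
a^{1/4}m^{1/2},& m-w<d\le m+w,\\[1ex]
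d-m,& d>m+w .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[a)] In every design, $\rho^*\le C\varrho$, where $C$ depends only on $K,\alpha,\beta$.
\item[b)] If \eqref{eq:B} holds, or if $d\le(1-\gamma)m$, then $\rho^*\ge c\varrho$, where $c>0$ depends only on $K,\alpha,\beta,\gamma$.
\end{itemize}
\end{theorem}

Some balance is needed in b). For $a=2$ and $m_2=2$, \eqref{eq:frob} gives $D\le Cd/m$ for all alternatives, which is much smaller than $\varrho$ when $d\ge m$ and $m$ is large.

We now construct the test. Orthonormal Helmert contrasts turn the observations of group $i$ into $m_i$ independent $\mathcal N_d(0,\Sigma_i)$ vectors, which are independent of the group mean. Number these vectors $y_1,\dots,y_m$, so that each index belongs to one group. Choose $1\le p\le\min(d,m-4)$ and let $x_j$ consist of the first $p$ coordinates of $y_j$. For a set or tuple $J$ of indices write
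\[
B_J=\Big(\sum_{l\notin J}x_lx_l^\top\Big)^{-1}.
\]
For a quadruple $I=(j,j',k,k')$ of distinct indices define
\begin{align}
h_I&=(x_j^\top B_Ix_{j'})^2+(x_k^\top B_Ix_{k'})^2-(x_j^\top B_Ix_{k'})^2-(x_k^\top B_Ix_{j'})^2\notag\\
&=\tr\big(B_I(x_jx_j^\top-x_kx_k^\top)\,B_I(x_{j'}x_{j'}^\top-x_{k'}x_{k'}^\top)\big).\label{eq:h}
\end{align}
Let $\pi_I$ be the probability of $I$ under the following scheme. Draw $j$ uniformly from $\{1,\dots,m\}$, then $j'\ne j$ uniformly from the group of $j$, and then $(k,k')$ uniformly among all ordered pairs of distinct remaining indices. The test statistic is
\[
U_p=\sum_I\pi_Ih_I .
\]
Let $c_{p,\alpha}$ be the $(1-\alpha)$-quantile of $U_p$ for independent standard normal $x_j$, and put $\varphi_p=\mathbf 1\{U_p>c_{p,\alpha}\}$.

With the identity in place of $B_I$, \eqref{eq:h} is the usual kernel for a squared Frobenius distance, as in \citet{lichen}. An inverse pooled matrix with one observation left out is used by \citet{zhang} to estimate fourth moments. Leaving out all four vectors makes the weight matrix independent of them, and this remains useful when $B_I$ is a very poor estimator.

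As in \citet{sattler}, the sum can be subsampled. Let $U_p^\star$ be the mean of $h_I$ over $S$ independent draws from $\pi$. Each summand is cheap to compute. If $X$ has rows $x_j^\top$ and $R=\Id-X(X^\top X)^{-1}X^\top$, then the four bilinear forms in \eqref{eq:h} are off-diagonal entries of the inverse of the $4\times4$ submatrix $R_{II}$.

\begin{theorem}\label{thm:test}
The following statements hold in every design.
\begin{itemize}
\item[a)] Under $\mathcal H_0$ the distribution of $U_p$ does not depend on unknown parameters. Thus $\varphi_p$ has level $\alpha$ in finite samples.
\item[b)] There are $L_0=L_0(K)$ and $C=C(K,\alpha)$ such that, if $m-p\ge L_0\sqrt m$ and $\rho>(d-p)\log K$, then everywhere on $\mathcal H_1(\rho)$
\[
\Prob(\varphi_p=0)\le C\left(\frac{\sqrt m}{m-p}+\frac{\sqrt a\,p}{m-p}\cdot\frac1{\rho-(d-p)\log K}\right).
\]
\item[c)] Both statements also hold for $U_p^\star$, with its own quantile, if $S\ge m^2/a$.
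\end{itemize}
\end{theorem}

Part b) explains the three phases. Discarding a coordinate loses at most $\log K$ of the heterogeneity, while keeping $p$ coordinates produces noise of order $\sqrt a\,p/(m-p)$. The two effects are balanced by
\begin{equation}\label{eq:p}
p=\min\big(d,\ m-\lceil Lw\rceil\big)
\end{equation}
with a sufficiently large constant $L$. The choice of $L$ affects the power only. By Theorem~\ref{thm:main}\,b), no use of the discarded coordinates, and no data-dependent choice of the retained ones, improves the worst-case rate.

\medskip\noindent
{\bf Invariance.} For $p=d$ the test is affine invariant, like Box's test. This cannot be kept in all dimensions. For $d\ge m$, any two linearly independent systems $y_1,\dots,y_m$ are related by an invertible linear map. Hence every test that is invariant under these maps and under shifts of the groups has constant power. In contrast, for $m\le d\le m+w$ the test $\varphi_p$ detects heterogeneity of order $w\le d^{3/4}$.

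\medskip\noindent
{\bf The cost of an arbitrary common matrix.} For comparison, let $U^0$ be defined like $U_p$, with $y_j$ in place of $x_j$ and $\Id$ in place of $B_I$. Let $\varphi^0$ reject if $U^0$ exceeds the $(1-\alpha)$-quantile of its values over all permutations of $y_1,\dots,y_m$. This is a many-group permutation version of the Frobenius tests mentioned in the introduction. Let $\rho^*_{\rm cond}$ be the minimax separation when the alternative is restricted further to matrices $\Sb$ with condition number at most $K$.

\begin{theorem}\label{thm:frob}
In every design and every dimension, $\varphi^0$ has level $\alpha$. If $\Sigma_i\le K\Sigma_{i'}$ for all $i,i'$, then
\[
\Prob(\varphi^0=0)\le C(K,\alpha)\,\frac{\sqrt a\,\tr(\Sb^2)}{\sum_im_i\|\Sigma_i-\Sb\|_F^2}.
\]
Moreover $\rho^*_{\rm cond}\asymp\sqrt a\,d/m$, with constants depending only on $K,\alpha,\beta$.
\end{theorem}

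Thus an arbitrary common matrix costs only a constant factor as long as $d\le(1-\gamma)m$. Under \eqref{eq:B} it costs a factor of order $m^{1/2}a^{-1/4}$ at $d=m$, and of order $ma^{-1/2}$ for $d\ge2m$. Running $\varphi_p$ and $\varphi^0$ at level $\alpha/2$ each gives one test with both guarantees.

\section{Consequences for the asymptotic frameworks}

In each of the five frameworks of \citet{sattler}, at least one of $a$ and $\max_in_i$ diverges, so $m\to\infty$. Table~\ref{tab} lists the resulting rates for balanced designs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|c|}
\hline
Framework & Diverging & $d\le m/2$ & $|d-m|\le w$ & $d\ge2m$\\
\hline
(I) & $a$ & $1/\sqrt a$ & -- & --\\
(II) & $a,d$ & $d/\sqrt a$ & $a^{3/4}$ & $d$\\
(III) & $a,n$ & $1/(n\sqrt a)$ & -- & --\\
(IV) & $d,n$ & $d/n$ & $n^{1/2}$ & $d$\\
(V) & $a,d,n$ & $d/(n\sqrt a)$ & $a^{3/4}n^{1/2}$ & $d$\\
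\hline
\end{tabular}
\caption{Exact order of $\rho^*$ for $n_i\equiv n\ge3$. Quantities that do not diverge are fixed.}\label{tab}
\end{table}

The last column is of the same order as the largest possible value of $D$, so it is an impossibility statement. The ratio $D/d$ is the heterogeneity per measurement, and a modest demand on a test is that every fixed positive value of it is eventually detected. This demand has a sharp threshold.

\begin{corollary}\label{cor}
Along any sequence of designs that satisfies \eqref{eq:B} with a fixed $\gamma$ and has $m\to\infty$,
\[
\rho^*/d\to0\qquad\text{if and only if}\qquad\limsup d/m\le1 .
\]
\end{corollary}

For an illustration, the largest design simulated by \citet{sattler} has twelve groups of 15 to 35 subjects, with $m=273$ and $w\approx31$. The dimensions considered there are $5$, $50$, $200$ and $600$. Box's statistic exists only for the first of these. The first three belong to the first phase of \eqref{eq:rate}, and the invariant test $\varphi_d$ is available for each of them. The last one belongs to the third phase.

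\section{Conclusion}

We determined the order of the smallest heterogeneity of covariance matrices that can be detected when nothing is known about the common matrix. One formula covers few or many groups, small or large groups, and every dimension. Three subjects per group are enough to check homogeneity in dimensions up to the pooled degrees of freedom, with a test that keeps its level in finite samples. Substantially beyond that dimension, no test can exclude heterogeneity of constant size per measurement unless something is assumed about the common matrix.

The results concern rates. We have not optimized the constants or examined the choice of $L$ by simulation. Sharp constants, non-normal observations, groups with two subjects and the exact rate for large $d$ in designs that violate \eqref{eq:B} are not treated here.

\section{Appendix}

\subsection{The power of the test}

Fix $p$ with $r:=m-p\ge L_0\sqrt m$, and let $\Sigma_{(j)}$ be the covariance matrix of $x_j$. The kernel \eqref{eq:h} is unchanged if one invertible matrix is applied to all $x_j$. We may therefore assume $m^{-1}\sum_j\Sigma_{(j)}=K\Id$, so that
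\[
\Id\le\Sigma_{(j)}\le\kappa\Id,\qquad\kappa=K^2 .
\]
Write $B=B_\emptyset$ and $B_j=B_{\{j\}}$, and put
\[
\eta=\sqrt m/r,\qquad t=m/r,\qquad b=\sqrt{pm/r^3},\qquad\varepsilon=b/t .
\]
For $L_0\ge1$ these numbers satisfy
\begin{equation}\label{eq:rel}
\eta\le1/L_0,\quad r\ge L_0^2,\quad t\le r,\quad \eta^2/t=1/r,\quad\varepsilon\le r^{-1/2}\le\eta,\quad\sqrt p\,\varepsilon^2\le\eta .
\end{equation}

We write $Z=\Os(z)$ if, for each fixed $n$, $\|Z\|_{L^n}\le Cz$ holds once $L_0$ is large enough. Here and in this subsection, $C$, $c$ and $L_0$ depend only on $K$ and the order of the moment, unless $\alpha$ is involved. Such bounds can be multiplied by H\"older's inequality. Only finitely many orders are used, so the final $L_0$ depends only on $K$.

We use the Gaussian Poincar\'e inequality in $L^n$ \citep{pisier}:
\begin{equation}\label{eq:poinc}
\|F(X)-\E F(X)\|_{L^n}\le C_n\sqrt\kappa\,\big\|\,\|\nabla F(X)\|_F\big\|_{L^n}.
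\end{equation}
The functions below are smooth outside the set of rank-deficient matrices, which has codimension at least two. Lemma~\ref{le:inv}\,a) gives the required moments of these functions and their gradients. This justifies \eqref{eq:poinc} and Gaussian integration by parts. We also use hypercontractivity: all $L^n$-norms of a Gaussian polynomial are equivalent, with constants depending only on $n$ and the degree \citep[Chapter~5]{janson}.

\begin{lemma}\label{le:inv}
Let $|J|\le8$.
\begin{itemize}
\item[a)] For each fixed unit vector $e$ we have $e^\top B_Je=\Os(1/r)$. Moreover $\|B_J\|=\Os(\eta^2)$, $\|B_J\|_F=\Os(b)$ and $\Prob(\|B_J\|>C\eta^2)\le C\exp(-cr)$.
\item[b)] $\E B_J\ge(c/r)\Id$.
\item[c)] There is $c=c(K)>0$ with $\Prob(1+\tr B_J<ct)\le C_nr^{-n}$ for each fixed $n$.
\end{itemize}
\end{lemma}

\begin{proof}
Deleting at most eight rows changes $m$ and $r$ by bounded factors, so we take $J=\emptyset$.

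a) Rotate the coordinates so that $e$ is the first basis vector. Then $1/(e^\top Be)$ is the squared distance of the first column of $X$ from the span of the others, which has codimension $r+1$. Given the other columns, the first is Gaussian with covariance at least $\Id$. It is thus the sum of a standard normal vector and an independent vector, and the squared distance is stochastically at least $\chi^2_{r+1}$. Hence, for integers $n\le r/4$,
\[
\E(e^\top Be)^n\le\prod_{l=1}^n(r+1-2l)^{-1}\le(2/r)^n .
\]
Now average over a uniform direction $e$, a device from \citet{sst}. We have $e^\top Be\ge\|B\|(e^\top v)^2$ for a leading unit eigenvector $v$ of $B$, and
\[
\E_e(e^\top v)^{2n}=\frac{(2n-1)!!}{p(p+2)\cdots(p+2n-2)}\ge\Big(\frac n{3m}\Big)^n .
\]
With $n=\lfloor r/4\rfloor$ this gives $\big\|\,\|B\|\,\big\|_{L^n}\le Cm/r^2=C\eta^2$ with an absolute constant. The tail bound follows from Markov's inequality. Finally $\tr B=\Os(p/r)$ and $\|B\|_F^2\le\|B\|\tr B$.

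b) Recall that $R=\Id-XBX^\top$ is a projection of rank $r$. Put $\Gamma=\sum_jR_{jj}\Sigma_{(j)}$, so that $\|\Gamma\|\le\kappa r$. Integration by parts in $x_j$ gives
$\E[x_jx_j^\top B]=\Sigma_{(j)}\E[R_{jj}B-Bx_jx_j^\top B]$. Summing over $j$,
\begin{equation}\label{eq:stein}
\Id=(\E\Gamma)(\E B)+\E[(\Gamma-\E\Gamma)B]-\sum_j\Sigma_{(j)}\E[Bx_jx_j^\top B].
\end{equation}
Let $e,f$ be unit vectors. We have $\sum_jBx_jx_j^\top B=B$, and each summand is at most $B$. By a),
\[
\Big|\sum_j\E(e^\top\Sigma_{(j)}Bx_j)(x_j^\top Bf)\Big|
\le\Big(\sum_j\E\,e^\top\Sigma_{(j)}B\Sigma_{(j)}e\Big)^{1/2}(\E f^\top Bf)^{1/2}\le C\eta .
\]
The $l$-th coordinate of $\Gamma e$ is $\tr(RT_l)$, where $T_l$ is diagonal with entries $(\Sigma_{(j)}e)_l$. Its gradient is $-2RT_lXB$, with squared norm at most $4\|B\|\tr(RT_l^2)$. As $\sum_lT_l^2\le\kappa^2\Id$, \eqref{eq:poinc} gives
\[
\E|(\Gamma-\E\Gamma)e|^2\le Cr\,\E\|B\|\le Cr\eta^2 .
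\]
Also $\E|Bf|^2\le\E[\|B\|f^\top Bf]\le C\eta^2/r$. So the middle term of \eqref{eq:stein} has norm at most $C\eta^2$. For large $L_0$ we obtain $\|\Id-(\E\Gamma)(\E B)\|\le1/2$. Therefore $|(\E B)f|\ge1/(2\kappa r)$ for all unit vectors $f$.

c) By b), $1+\E\tr B\ge2ct$ for some $c>0$. Furthermore $\|\nabla\tr B\|_F^2=4\tr B^3\le4\|B\|^2\tr B$. By \eqref{eq:poinc} and $\sqrt p\le r$,
\[
\tr B-\E\tr B=\Os\big(\eta^2\sqrt{p/r}\big)=\Os(tr^{-1/2}).
\]
Markov's inequality completes the proof.
\end{proof}

For deterministic symmetric matrices put
\[
\langle\Delta,\Delta'\rangle_*=\E\tr(B\Delta B\Delta'),\qquad\|\Delta\|_*^2=\langle\Delta,\Delta\rangle_* .
\]
This is an inner product. The next lemma shows that the random weights preserve the signal in every direction $\Delta$.

\begin{lemma}\label{le:signal}
For symmetric $\Delta$ and $|J|\le8$,
\begin{itemize}
\item[a)] $\|\Delta\|_*^2\ge c\|\Delta\|_F^2/r^2$,
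\item[b)] $\tr(B_J\Delta B_J\Delta)-\|\Delta\|_*^2=\Os(\eta\|\Delta\|_*^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $q(A)=\tr(A\Delta A\Delta)$. This quadratic form need not be convex, so Jensen's inequality is not available. However, $0\le A\le A'$ implies $0\le q(A)\le\tr(A\Delta A'\Delta)\le q(A')$.

a) Let
\[
N_j=B_j-B=B_jx_jx_j^\top B_j/\chi_j\ge0,\qquad\chi_j=1+x_j^\top B_jx_j .
\]
The event $\mathcal G_j=\{\|B_j\|\le C\eta^2,\ 1+\tr B_j\ge ct\}$, with the constants of Lemma~\ref{le:inv}, does not involve $x_j$. Let $\E^{j}$ denote integration over $x_j$ alone, and work on $\mathcal G_j$. There $\bar\chi=\E^j\chi_j\ge1+\tr B_j\ge ct$ and
\[
\E^j(\chi_j-\bar\chi)^4\le C\|B_j\|_F^4\le C\bar\chi^2 .
\]
Since $\chi_j\ge1$, splitting at $\bar\chi/2$ gives $\E^j\chi_j^{-2}\le C/t^2$. By the Cauchy--Schwarz inequality and \eqref{eq:rel},
\[
\E^jN_j\le(C/t)B_j^2\le(C/r)B_j .
\]
In particular $\E^jB\ge B_j/2$, and so $\E^jN_j\le(C/r)\E^jB$ on $\mathcal G_j$. Outside $\mathcal G_j$ we use $N_j\le B_j$.

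Let $\E_j$ be the conditional expectation given $x_1,\dots,x_j$. We have shown
\[
0\le\E_{j-1}N_j\le(C/r)\E_{j-1}B+\E_{j-1}[B_j\mathbf 1_{\mathcal G_j^c}],
\]
and the last matrix has norm $\Os(r^{-5})$ by Lemma~\ref{le:inv}. Put $Q_j=\E q(\E_jB)$. Monotonicity of $q$ and the bound $|\tr(A\Delta A'\Delta)|\le\|A\|\|A'\|\|\Delta\|_F^2$ give
\[
\E q(\E_{j-1}N_j)\le Cr^{-2}Q_{j-1}+Cr^{-5}\|\Delta\|_F^2 .
\]
Now $\E_jB-\E_{j-1}B=-(\E_jN_j-\E_{j-1}N_j)$. Martingale differences are orthogonal with respect to any deterministic bilinear form. Hence
\[
Q_j-Q_{j-1}=\E q(\E_jN_j)-\E q(\E_{j-1}N_j)\ge-Cr^{-2}Q_{j-1}-Cr^{-5}\|\Delta\|_F^2 .
\]
Iteration yields $Q_m\ge(1-C\eta^2)Q_0-C\eta^2r^{-3}\|\Delta\|_F^2$. Here $Q_m=\|\Delta\|_*^2$, and $Q_0=q(\E B)\ge c\|\Delta\|_F^2/r^2$ by Lemma~\ref{le:inv}\,b). This proves a).

b) The gradient of $q(B)$ is $-4XB^{1/2}(B^{1/2}\Delta B^{1/2})^2B^{1/2}$. Since $XB^{1/2}$ has orthonormal columns, its norm is at most $4\|B\|^{1/2}q(B)$. The same holds for $B_J$. By \eqref{eq:poinc} and the tail bound for $\|B_J\|$,
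\[
\|q(B_J)-\E q(B_J)\|_{L^n}\le C\eta\|q(B_J)\|_{L^n}+C\exp(-cr)\|\Delta\|_F^2 .
\]
The last term is at most $C\eta\,\E q(B_J)$, by a) and $B_J\ge B$. For small $\eta$ we conclude that
\begin{equation}\label{eq:conc}
q(B_J)-\E q(B_J)=\Os\big(\eta\,\E q(B_J)\big).
\end{equation}
It remains to compare the means. We have
\[
0\le q(B_j)-q(B)\le2\tr(N_j\Delta B_j\Delta)\le2x_j^\top B_j\Delta B_j\Delta B_jx_j .
\]
The expectation of the right side is at most $2\kappa\E[\|B_j\|q(B_j)]$, which is at most $C\eta^2\E q(B_j)$ by \eqref{eq:conc}. Deleting the rows of $J$ one at a time gives $\E q(B_J)=(1+O(\eta^2))\|\Delta\|_*^2$.
\end{proof}

For $I=(j,j',k,k')$ put $\Delta_I=\Sigma_{(j)}-\Sigma_{(k)}$, $\Delta_I'=\Sigma_{(j')}-\Sigma_{(k')}$ and
\[
\zeta_I=\langle\Delta_I,\Delta_I'\rangle_*,\qquad s_I=\|\Delta_I\|_*^2+\|\Delta_I'\|_*^2 .
\]
All kernels $h_I$ are dependent through their weight matrices. The following lemma shows that antisymmetry makes this dependence harmless, also under the alternative.

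\begin{lemma}\label{le:cov}
For all quadruples $I,I'$:
\begin{itemize}
\item[a)] $|\E h_I-\zeta_I|\le C\eta s_I$, $\ \E h_I^2\le Cb^4$ and $|\zeta_I|\le s_I\le Cb^2$.
\item[b)] If $I,I'$ share exactly one index, then $|\E h_Ih_{I'}|\le Cb^2(s_I+s_{I'})$.
\item[c)] If $I,I'$ are disjoint, then $|\E h_Ih_{I'}-\zeta_I\zeta_{I'}|\le C\eta s_Is_{I'}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) We have $\E h_I=\E\tr(B_I\Delta_IB_I\Delta_I')$, so the first claim follows from Lemma~\ref{le:signal}\,b) by polarization. Given $B_I$, each bilinear form in \eqref{eq:h} has $L^n$-norm at most $C\|B_I\|_F$, which gives the second claim. The third follows from $\tr(B\Delta B\Delta)\le\|\Delta\|^2\|B\|_F^2$.

For b) and c), let $J=I\cup I'$. For $k,l\in J$ put $z_k=B_J^{1/2}x_k$ and $G_{kl}=z_k^\top z_l$. With $O=J\setminus I$ and $M=(\Id+G_{OO})^{-1}$, the Woodbury formula gives, for distinct $k,l\in I$,
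\begin{equation}\label{eq:wood}
f_{kl}:=x_k^\top B_Ix_l=G_{kl}-\sum_{o,o'\in O}G_{ko}M_{oo'}G_{o'l}.
\end{equation}
The same holds for $I'$, with its own matrix $M$. Thus $h_Ih_{I'}=\phi(G)$, where $\phi$ is a signed sum of products of four expressions \eqref{eq:wood}. Let $\phi_0$ be obtained from $\phi$ by replacing each $f_{kl}$ by $G_{kl}$. We regard both as functions of the entries $G_{kl}$, $k\le l$.

\smallskip
\emph{Step 1: derivatives of $\phi$.} The bounds of this step hold whenever the rows in $J$ have covariance matrices between $\Id$ and $\kappa\Id$. Given $B_J$, the mean of $G$ is diagonal and at least $(\tr B_J)\Id$. Each entry differs from its conditional mean by $\Os(b)=\Os(tr^{-1/2})$. With Lemma~\ref{le:inv}\,c) this gives $\Prob(\|M\|>C/t)\le C_nr^{-n}$. Since $\|M\|\le1$ and $t\le r$, it follows that $\|M\|=\Os(1/t)$. For $o\ne o'$ we have
\[
M_{oo'}(1+G_{o'o'})=-\sum_{l\in O\setminus\{o'\}}M_{ol}G_{lo'},\qquad(1+G_{o'o'})^{-1}\le\|M\|,
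\]
and hence $M_{oo'}=\Os(b/t^2)$.

Give the weight $b$ to each off-diagonal entry of $G$, the weight $1/t$ to each diagonal entry of $M$, and the weight $b/t^2=\varepsilon/t$ to each off-diagonal entry of $M$. A monomial in these quantities is $\Os$ of the product of its weights. We note three facts.
\begin{itemize}
\item In \eqref{eq:wood} the first monomial has weight $b$, and the others have weight at most $b\varepsilon$.
\item Any partial derivative multiplies the weight by at most $1/b$. Indeed, it either removes an off-diagonal entry of $G$, or it replaces an entry of $M$, of weight at least $b/t^2$, by products of two such entries, of weight at most $1/t^2$.
\item Differentiating \eqref{eq:wood} in $n\ge1$ \emph{distinct diagonal} entries gives zero or a sum of monomials $\pm G_{ko}M_{oo_1}M_{o_1o_2}\cdots M_{o_no'}G_{o'l}$ with distinct $o_1,\dots,o_n$. Their weight is at most $b^2t^{-2}(\varepsilon/t)^{n-1}=b^{1-n}\varepsilon^{2n}$.
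\end{itemize}
Let $\partial$ be a partial derivative of bounded order $\nu$ that includes $n$ distinct diagonal entries. Applying these $n$ derivatives first and using the product rule, we obtain
\begin{equation}\label{eq:der}
\partial\phi=\Os(b^{4-\nu}\varepsilon^{2n}),\qquad
\partial(\phi-\phi_0)=\Os\big(b^{4-\nu}\varepsilon^{\max(1,2n)}\big).
\end{equation}

\smallskip
\emph{Step 2: interpolation.} The quadruple $(j,j',k,k')$ consists of the two pairs $(j,k)$ and $(j',k')$. Call a pair of $I$ or $I'$ \emph{free} if it does not meet the other quadruple. There are $\ell=2$ free pairs in case b), one in each quadruple, and $\ell=4$ in case c). They are disjoint. Exchanging the two vectors of a free pair changes the sign of one kernel and leaves the other unchanged. So it changes the sign of $\phi(G)$, and likewise of $\phi_0(G)$.

Denote the free pairs by $(j_i,k_i)$, $i\le\ell$. Put $\Delta_i=\Sigma_{(j_i)}-\Sigma_{(k_i)}$ and $F_i=B_J^{1/2}\Delta_iB_J^{1/2}$. By Lemma~\ref{le:signal}\,b), $\|F_i\|_F=\Os(\|\Delta_i\|_*)$. For $\tau\in[0,1]^\ell$ let $\E_\tau$ denote expectation when $x_{j_i}$ and $x_{k_i}$ have the covariance matrices
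\[
\tfrac12(\Sigma_{(j_i)}+\Sigma_{(k_i)})\pm\tfrac12\tau_i\Delta_i .
\]
The law of $B_J$ does not depend on $\tau$, and Step 1 applies uniformly in $\tau$.

Let $\psi$ be $\phi$ or $\phi-\phi_0$. By antisymmetry, $\E_\tau\psi(G)=0$ whenever some $\tau_i=0$. Given $B_J$, the function $\psi(G)$ is smooth in the $z_k$, with derivatives of polynomial growth. Differentiating the Gaussian densities in $\tau_1,\dots,\tau_\ell$ therefore gives
\begin{equation}\label{eq:heat}
\E\psi(G)=4^{-\ell}\int_{[0,1]^\ell}\E_\tau\Big[\prod_{i=1}^\ell\big\{\tr(F_i\nabla^2_{z_{j_i}})-\tr(F_i\nabla^2_{z_{k_i}})\big\}\,\psi(G)\Big]\,d\tau .
\end{equation}

\smallskip
\emph{Step 3: the chain rule.} Expand the product in \eqref{eq:heat}. In each summand the $i$-th operator differentiates twice in one vector $z_{l_i}$, and the $l_i$ are distinct. As $G$ is quadratic in the $z_k$, the chain rule partitions the $2\ell$ derivatives into blocks of size one or two. Each block contributes one partial derivative of $\psi$. There are three types.
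\begin{itemize}
\item A block with both derivatives of the $i$-th operator gives the factor $2\tr F_i$ and a derivative in $G_{l_il_i}$. Let there be $n$ such blocks.
\item A block with derivatives of two different operators contracts an index of $F_i$ with an index of $F_{i'}$.
\item A block of size one contracts an index of some $F_i$ with some $z_k$. Let there be $2\omega$ such blocks.
\end{itemize}
The total number of blocks is $\ell+\omega$. We obtain a bounded number of terms. Each is a bounded multiple of the product of a derivative $\partial\psi$ of order $\ell+\omega$ that includes $n$ distinct diagonal entries, $n$ factors $\tr F_i$, some factors $\tr(F_{i_1}\cdots F_{i_v})$ with $v\ge2$, and $\omega$ factors $z_k^\top F_{i_1}\cdots F_{i_v}z_l$ with $v\ge1$. Every $F_i$ occurs exactly once.

We have $|\tr F_i|\le\sqrt p\,\|F_i\|_F$, and a trace of at least two factors is bounded by the product of their Frobenius norms. The nuclear norm of $B_J^{1/2}F_{i_1}\cdots F_{i_v}B_J^{1/2}$ is at most $\|B_J\|_F\|F_{i_1}\|_F\cdots\|F_{i_v}\|_F$, by H\"older's inequality for Schatten norms. Hence, also for $k=l$,
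\[
z_k^\top F_{i_1}\cdots F_{i_v}z_l=\Os\big(b\,\|\Delta_{i_1}\|_*\cdots\|\Delta_{i_v}\|_*\big).
\]
By \eqref{eq:der}, each term for $\psi=\phi$ is
\[
\Os\Big(b^{4-\ell}(\sqrt p\,\varepsilon^2)^n\prod_{i=1}^\ell\|\Delta_i\|_*\Big).
\]
For $\psi=\phi-\phi_0$ the same bound holds, with a further factor $\varepsilon$ if $n=0$.

In case b) take $\psi=\phi$ and $\ell=2$. Then \eqref{eq:rel} gives $|\E h_Ih_{I'}|\le Cb^2\|\Delta_1\|_*\|\Delta_2\|_*$, as required. In case c) take $\psi=\phi-\phi_0$ and $\ell=4$. Then \eqref{eq:rel} gives $|\E h_Ih_{I'}-\E\phi_0(G)|\le C\eta s_Is_{I'}$. Finally,
\[
\E\phi_0(G)=\E\big[\tr(B_J\Delta_IB_J\Delta_I')\,\tr(B_J\Delta_{I'}B_J\Delta_{I'}')\big]=\zeta_I\zeta_{I'}+O(\eta s_Is_{I'})
\]
by Lemma~\ref{le:signal}\,b) and polarization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Part a) follows from the invariance of \eqref{eq:h}.

For b), put $A_j=\Sigma_{(j)}-K\Id$, so that $\sum_jA_j=0$, and let $\sigma=m^{-1}\sum_j\|A_j\|_*^2$. If $j,j'$ belong to the same group, then $A_j=A_{j'}$ and
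\[
\sum_{\substack{k\ne k'\\k,k'\notin\{j,j'\}}}\langle A_j-A_k,A_j-A_{k'}\rangle_*
=\|mA_j\|_*^2-\sum_{k=1}^m\|A_j-A_k\|_*^2=(m^2-m)\|A_j\|_*^2-m\sigma .
\]
Divide by $(m-2)(m-3)$ and average over $j$. This gives
\[
\bar\zeta:=\sum_I\pi_I\zeta_I=\frac m{m-3}\,\sigma .
\]

Each of the four entries of $I$ is uniformly distributed under $\pi$. Therefore $\sum_I\pi_Is_I\le8\sigma$, and a random quadruple meets a fixed one with probability at most $16/m$. It contains two given indices with probability at most $C/m^2$, plus $2/(m(m_i-1))$ if both lie in group $i$. Squaring and summing over all pairs of indices shows that two independent quadruples share at least two indices with probability at most $Ca/m^2$.

We apply Lemma~\ref{le:cov} to the identity
\[
\E(U_p-\bar\zeta)^2=\sum_{I,I'}\pi_I\pi_{I'}(\E h_Ih_{I'}-\zeta_I\zeta_{I'})-2\bar\zeta\sum_I\pi_I(\E h_I-\zeta_I),
\]
and split the double sum according to whether $I,I'$ share no index, one index or more. The result is
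\begin{equation}\label{eq:mse}
\E(U_p-\bar\zeta)^2\le C\Big(\eta\sigma^2+\frac{b^2\sigma}m+\frac{ab^4}{m^2}\Big).
\end{equation}

Under $\mathcal H_0$ we have $\sigma=0$, so $c_{p,\alpha}\le C\sqrt a\,b^2/(m\sqrt\alpha)$. Under the alternative put $\delta=\sqrt a\,b^2/(m\sigma)$. If $\delta$ is below a small constant, then $c_{p,\alpha}\le\sigma/2$, and Chebyshev's inequality and \eqref{eq:mse} give
\[
\Prob(\varphi_p=0)\le C(\eta+\delta).
\]
For larger $\delta$ this bound is trivial after enlarging $C$.

Let $D_p$ be the value of $D$ for the first $p$ coordinates. Lemma~\ref{le:signal}\,a) and \eqref{eq:frob} give $\sigma\ge cD_p/r^2$. Since $b^2/m=p/r^3$, we get $\delta\le C\sqrt a\,p/(rD_p)$. The inequality $\Sb\le K\Sigma_i$ passes to the Schur complements of the leading $p\times p$ blocks. Taking determinants gives $D-D_p\le(d-p)\log K$, which proves b).

For c), we have $\E(U_p^\star-U_p)^2\le\max_I\E h_I^2/S\le Cab^4/m^2$. So \eqref{eq:mse} also holds for $U_p^\star$, and the rest of the argument is unchanged.
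\end{proof}

\subsection{The lower bound}

We use the second moment method; see \citet{ingster} and, for covariance matrices, \citet{caima}. It is preceded by a flat-prior argument of Hunt--Stein type, which uses the unknown common matrix to hide all but $u$ of the $m$ degrees of freedom. The first lemma measures how much of the group structure survives this.

\begin{lemma}\label{le:gram}
Let $E_1,\dots,E_{a'}$, $a'\le a$, be diagonal $m\times m$ matrices with disjoint supports, $\tr E_g=0$ and $\|E_g\|_F^2\le2$. Let $a^{3/4}\le u\le m$, and let the columns of $V$ be an orthonormal basis of a uniformly distributed $u$-dimensional subspace of $\R^m$. Put $W_g=V^\top E_gV$ and let $\lambda$ be the largest eigenvalue of $(\tr W_gW_{g'})_{g,g'}$. For each $\delta>0$ there is $C_\delta$, depending only on $\delta$, with
\[
\Prob(\lambda>C_\delta u^2/m^2)\le\delta .
\]
\end{lemma}

\begin{proof}
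We have $\lambda=\sup_{|v|=1}\|\sum_gv_gW_g\|_F^2\le2$. So we may assume that $u\le m/4$ and that $m$ exceeds a constant depending on $\delta$. Since $\lambda$ depends only on the subspace, we can take $V=Z(Z^\top Z)^{-1/2}$ with an $m\times u$ standard Gaussian matrix $Z$. Put $\xi_g=Z^\top E_gZ$ and $\Xi_{gg'}=\tr(\xi_g\xi_{g'})$. Then
\[
\lambda\le\|\Xi\|/s_{\min}(Z)^4 .
\]
The bound $\Prob(s_{\min}(Z)\le\sqrt m-\sqrt u-x)\le\exp(-x^2/2)$ of \citet[Theorem~II.13]{ds} shows that $s_{\min}(Z)\ge\sqrt m/4$ with probability at least $1-\exp(-m/32)$. It therefore suffices to prove $\E\|\Xi\|\le Cu^2$.

The $\xi_g$ are independent and centred. Their covariance operators on the space of symmetric $u\times u$ matrices, which has dimension at most $u^2$, equal $2\|E_g\|_F^2\le4$ times the identity. Hence $\E\Xi_{gg}\le4u^2$, and for distinct indices
\[
\E\Xi_{g_1g_2}^2\le4^2u^2,\qquad\E\,\Xi_{g_1g_2}\Xi_{g_2g_3}\Xi_{g_3g_4}\Xi_{g_4g_1}\le4^4u^2 .
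\]
Let $\Xi^\circ$ be the off-diagonal part of $\Xi$. The expansion of $\tr((\Xi^\circ)^4)$ has at most $2a^3$ nonzero terms with a repeated index. Each has expectation at most $Cu^4$, by H\"older's inequality and hypercontractivity. As $a\le u^{4/3}$,
\[
\E\|\Xi^\circ\|^4\le C(a^3u^4+a^4u^2)\le Cu^8 .
\]
For the diagonal, $\nabla_Z\Xi_{gg}=4E_gZ\xi_g$. The $L^8$-norms of $\|E_gZ\|_F$ and $\|\xi_g\|_F$ are at most $C\sqrt u$ and $Cu$. The Poincar\'e inequality gives $\E(\Xi_{gg}-\E\Xi_{gg})^4\le Cu^6$. Thus $\E\max_g(\Xi_{gg}-\E\Xi_{gg})^4\le Cau^6\le Cu^8$, and the claim follows.
\end{proof}

\begin{lemma}\label{le:lower}
Suppose that $2a'\ge2$ of the groups satisfy $m_i\ge\nu$. Let $u$ be an integer with $a^{3/4}\le u\le m$ and $d':=d-m+u\ge2$. Then
\[
\rho^*\ge c(K,\alpha,\beta)\;d'\,\min\Big\{\frac{\sqrt{a'}\,m}{u^2},\ \frac{a'\nu}m\Big\}.
\]
For $u=m$ the same bound holds for $\rho^*_{\rm cond}$.
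\end{lemma}

\begin{proof}
We construct priors on $\mathcal H_0$ and on the alternative under which the laws of the data have total variation distance less than $1-\alpha-\beta$. Put $k=m-u$ and $s=\lfloor d'/2\rfloor$, so that $d=k+d'$.

\smallskip
\emph{Step 1: the perturbation.} Arrange the $2a'$ groups in pairs $g=1,\dots,a'$. For a pair $i,i'$ with $m_i\le m_{i'}$ put $e_i=m_i^{-1/2}$ and $e_{i'}=-m_i^{1/2}/m_{i'}$. Let $E_g$ be the diagonal $m\times m$ matrix with these values on the indices of the two groups and zeros elsewhere. Then
\[
\tr E_g=0,\qquad1\le\|E_g\|_F^2\le2,\qquad\|E_g\|\le\nu^{-1/2}.
\]
Identify $\R^{2s}$ with $\mathbb C^s$. Let $O_1,\dots,O_{a'}$ be independent Haar unitary $s\times s$ matrices, and let $H_g$ be the real-linear map $z\mapsto O_gO_g^\top\bar z$. It is complex conjugation in a rotated basis, so its real matrix is symmetric and orthogonal. Put
\[
\theta^2=c_1\min\big\{m^2/(u^2\sqrt{a'}),\ \nu\big\},
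\]
where $c_1\le1/4$ is so small that $(1+\sqrt{c_1})/(1-\sqrt{c_1})\le K$.

Under the alternative, a group $i$ in pair $g$ receives
\[
\Sigma_i=\Id_k\oplus(\Id_{2s}+\theta e_iH_g)\oplus\Id_{d'-2s},
\]
and all other groups receive $\Id_d$. Then $\Sb=\Id_d$ and $\Sigma_i\le K\Sigma_{i'}$ for all $i,i'$. By \eqref{eq:frob}, $D\ge c\theta^2sa'/m$, which is of the asserted order. Under the null hypothesis all groups receive $\Id_d$.

\smallskip
\emph{Step 2: the nuisance parameters.} Let $Y=(Y_0,Y_1)$ be the matrix with rows $y_j^\top$, where $Y_0$ has $k$ columns. Under both hypotheses, replace $Y$ by $(Y_0,Y_1+Y_0\Lambda)$. Here $\Lambda$ is independent of everything else and uniform on a centred ball in $\R^{k\times d'}$. For fixed $\Lambda$ this is an invertible linear map applied to all observations. It preserves $\mathcal H_0$ and $\mathcal H_1(\rho)$. For $u=m$ it is the identity, which gives the claim about $\rho^*_{\rm cond}$.

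For a given radius of the ball, the resulting covariance matrices are bounded by $T\Id$ for some $T$. Given these matrices, draw the $\mu_i$ independently from $\mathcal N_d(0,T\Id-\Sigma_i/n_i)$. Under both priors the group means are then independent $\mathcal N_d(0,T\Id)$ vectors and independent of $Y$. They can be ignored.

Let the columns of $V=V(Y_0)$ be an orthonormal basis of the orthogonal complement of the column space of $Y_0$. The transformed data are in one-to-one correspondence with
\[
\big(Y_0,\ V^\top Y_1,\ (Y_0^\top Y_0)^{-1}Y_0^\top Y_1+\Lambda\big).
\]
As the radius grows, the total variation distance between the law of $\Lambda$ and any fixed translate of it tends to zero. By dominated convergence, the last component can be replaced by $\Lambda$ with vanishing error under both priors. It therefore suffices to compare the laws of $(Y_0,V^\top Y_1)$.

The matrix $Y_0$ is standard Gaussian under both priors, and independent of $Y_1$ and the $O_g$. Hence Lemma~\ref{le:gram} applies to $W_g=V^\top E_gV$. If $d'$ is odd, the last column of $V^\top Y_1$ is independent noise, which we drop. Given $Y_0$ and the $O_g$, the stacked rows of the remaining matrix have law $\mathcal N(0,\Id)$ under the null hypothesis and $\mathcal N(0,\Id+\cA)$ under the alternative, where
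\[
\cA=\theta\sum_gW_g\otimes H_g .
\]
This is a compression of the block diagonal matrix $\theta\sum_gE_g\otimes H_g$, so $\|\cA\|\le\theta\nu^{-1/2}\le1/2$.

\smallskip
\emph{Step 3: the second moment.} Fix $Y_0$ and let $\cA'$ be an independent copy of $\cA$. A Gaussian integral shows that the $\chi^2$-divergence of the mixture from $\mathcal N(0,\Id)$ is $\E\exp(F)-1$, where
\[
F=-\tfrac12\log\det(\Id-\cA\cA')=\sum_{n\ge1}\frac{\tr((\cA\cA')^n)}{2n}.
\]
The complex structure makes every term of this series centred. Indeed, $\cA$ and $\cA'$ are conjugate-linear on $\mathbb C^{us}$. So $\cA\cA'$ is complex-linear, and the real trace of each power is twice the real part of its complex trace. Multiplying all $O_g$ by $\exp(\mathrm i\vartheta/2)$ preserves their law and multiplies $(\cA\cA')^n$ by $\exp(\mathrm in\vartheta)$. Averaging over $\vartheta$ gives
\[
\E[F\mid\cA']=0 .
\]

For any real matrices $T_g$ we have $\|\sum_gW_g\otimes T_g\|_F^2\le\lambda\sum_g\|T_g\|_F^2$. In particular $\|\cA'\|_F^2\le2\theta^2\lambda a's$. Each map $O_g\mapsto H_g$ is $2\sqrt2$-Lipschitz in the Frobenius norms, so $(O_g)_g\mapsto\cA$ has Lipschitz constant at most $\theta\sqrt{8\lambda}$. On the convex set $\|\cA\|\le1/2$, the gradient of $F$ in $\cA$ has Frobenius norm at most $\frac23\|\cA'\|_F$. For fixed $\cA'$, the squared Lipschitz constant of $F$ in $(O_g)_g$ is thus at most $8\theta^4\lambda^2a's$.

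Haar measure on the unitary group of order $s$ satisfies a logarithmic Sobolev inequality with constant $6/s$ \citep{meckes}. By tensorization and Herbst's argument, an $\ell$-Lipschitz function $F$ on a product of such groups, with the $\ell_2$-sum of the Frobenius metrics, satisfies $\E\exp(F-\E F)\le\exp(C\ell^2/s)$ with an absolute $C$. Consequently
\[
\E\exp(F)\le\exp(C\theta^4\lambda^2a').
\]
Take $\delta=(1-\alpha-\beta)/3$. If $\lambda\le C_\delta u^2/m^2$, the exponent is at most $CC_\delta^2c_1^2$. For small $c_1$ the conditional total variation distance is then at most $\delta$. By Lemma~\ref{le:gram}, the unconditional distance is at most $2\delta$. A sufficiently large radius in Step 2 completes the proof.
\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
a) Let $C$ be the constant of Theorem~\ref{thm:test} and put $L=\max(2,L_0,2C/\beta)$. As $w\le m^{3/4}$, there is $m_0$ with $\lceil Lw\rceil\le m/2$ for $m\ge m_0$. For $m<m_0$ we have $\varrho\ge d/m_0$, and $\rho^*\le d\log K$ suffices.

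For $m\ge m_0$ choose $p$ by \eqref{eq:p}. Since $w\ge\sqrt m$, Theorem~\ref{thm:test} gives
\[
\rho^*\le(d-p)\log K+\frac{2C}\beta\cdot\frac{\sqrt a\,p}{m-p}.
\]
If $p=d$, the right side equals $(2C/\beta)\varrho$. Otherwise $d>m/2$ and $m-d<Lw$, which implies $\varrho\ge\max(w/(2L),\,d-m)$. In this case $d-p\le d-m+2Lw$ and $\sqrt a\,p/(m-p)\le w$. The right side is again at most a constant multiple of $\varrho$.

b) Take
\[
u=\min\big(m,\ 2\lceil\max(m-d,w)\rceil\big),\qquad d'=d-m+u .
\]
Then $u\ge w\ge a^{3/4}$. Also $d'=d$ or $d'\ge w$, so $d'\ge2$.

Under \eqref{eq:B}, apply Lemma~\ref{le:lower} with $\nu=\gamma m/a$ and some $a'\ge\gamma a/3$, and use $u\ge w$. If $d\le(1-\gamma)m$, apply it with $\nu=2$ and $a'=\lfloor a/2\rfloor$, and use $u\ge\gamma m$. As $w^2=\sqrt a\,m$, both cases give
\[
\rho^*\ge c\,d'w^2/u^2 .
\]
It remains to compare this with $\varrho$.
\begin{itemize}
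\item If $d\le m-w$ and $d\le m/2$, then $u=m$ and $d'w^2/u^2=\sqrt a\,d/m\ge\varrho/2$.
\item If $m/2<d\le m-w$, then $u=2(m-d)$ and $d'w^2/u^2=\sqrt a\,m/(4(m-d))\ge\varrho/4$.
\item If $d>m-w$, then $\varrho=\max(w,d-m)$ and $u\le3w$. Since $m-w\ge2w/3$, we have $d'=\min(d,\,d-m+2\lceil w\rceil)\ge2\varrho/3$. Hence $d'w^2/u^2\ge2\varrho/27$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frob}]
The level follows from the exchangeability of the $y_j$ under $\mathcal H_0$.

For the power, use the notation of Lemma~\ref{le:cov} for the unweighted kernel, with the Frobenius inner product in place of $\langle\cdot,\cdot\rangle_*$ and with $b^2=\tr(\Sb^2)$. Then $\E h_I=\zeta_I$, $\E h_I^2\le Cb^4$ and $s_I\le Cb^2$. Kernels of disjoint quadruples are independent. If two quadruples share one index, we integrate out the two free pairs and use
\[
\E\big(y_j^\top\Delta y_j-y_k^\top\Delta y_k\big)^2\le Cb^2\|\Delta\|_F^2
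\]
together with the Cauchy--Schwarz inequality. This gives $|\E h_Ih_{I'}|\le Cb^2(s_I+s_{I'})$. The counting argument that led to \eqref{eq:mse} therefore gives the same bound for $U^0$, with $\eta=0$ and $\sigma=\sum_i(m_i/m)\|\Sigma_i-\Sb\|_F^2$.

Let $\widetilde U$ be the statistic after a uniform random permutation of the $y_j$. The permuted vectors are exchangeable, also under the alternative. Exchanging a free pair shows that products of kernels with at most one common index have mean zero. Hence $\E\widetilde U^2\le Cab^4/m^2$. The permutation quantile is at most $(\E[\widetilde U^2\mid y_1,\dots,y_m]/\alpha)^{1/2}$. With $\delta=\sqrt a\,b^2/(m\sigma)$, it exceeds $\sigma/2$ with probability at most $C\delta^2$. Moreover $\Prob(U^0\le\sigma/2)\le C(\delta+\delta^2)$. This proves the bound on $\Prob(\varphi^0=0)$, which is trivial for $\delta>1$.

If $\Sb$ has condition number at most $K$, then $\sigma/b^2\asymp D/d$ by \eqref{eq:frob}. Hence $\rho^*_{\rm cond}\le C\sqrt a\,d/m$. The reverse inequality is Lemma~\ref{le:lower} with $u=m$, $\nu=2$ and $a'=\lfloor a/2\rfloor$.
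\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $w/m\le m^{-1/4}\to0$. In the first phase of \eqref{eq:rate}, $\varrho/d\le\sqrt a/w=w/m$. In the second, $\varrho/d\le w/(m-w)$. In the third, $\varrho/d=1-m/d$. The claim follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
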